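# THE BASIS IS THE TRAP: SADDLE AVOIDANCE UNDER GRADIENT-SELECTED CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scalable second-order methods often apply a positive-semidefinite curvature model on a small subspace built from the gradient. Each step is then a positive-definite preconditioned gradient step, and a fixed preconditioner of this kind avoids strict saddles almost surely. We ask whether avoidance survives the choice of subspace. We first characterize avoidance for regular scale-invariant descent rules: the flow avoids every nondegenerate quadratic saddle almost surely if and only if the rule is pseudomonotone. A strict form of this condition gives avoidance for all $C^2$ objectives, while its failure gives a saddle that attracts an open cone of initializations. For truncated conjugate gradients, avoidance holds when the curvature model has condition number below 2, and this constant is sharp for every even iteration count. For group-supported subspaces, arbitrarily weak coupling can destroy avoidance. In particular, for every positive mixing weight, damping, and refresh interval, we construct a three-task least-squares problem on which the CoPEN correction, applied to the exact block-diagonal step, converges to a coupled saddle from an open cone.

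## 1 INTRODUCTION

A model with several parameter groups can have a stationary point at which every group is positively curved but the joint Hessian is indefinite. Anonymous (2027) calls such a point a *coupled saddle* and proves that a fixed preconditioner containing cross-group curvature amplifies its unstable mode. The accompanying optimizer, CoPEN, does not use a fixed preconditioner. It projects a Gauss–Newton matrix onto a few directions per group, and it takes these directions from the group's own gradient and recent displacement.

Two bodies of work bear on such a method. Saddle-avoidance theory linearizes the update at the saddle. Subspace methods keep curvature affordable by letting the gradient choose where it is measured. The first does not cover the second, because the subspace depends on the *direction* of the gradient. It keeps changing however close the iterate comes to the saddle, and the update generally has no derivative there.

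We therefore ask: **when the gradient selects the subspace, does a positive-definite curvature correction still escape saddles?** Our main contributions are:

- **A characterization of saddle avoidance.** For regular scale-invariant descent rules, the deciding property is pseudomonotonicity, a condition on the rule alone (Theorem 1).
- **A sharp threshold for Krylov subspaces.** Truncated conjugate gradients avoids strict saddles when the curvature model has condition number below 2. It can fail above 2 for every even iteration count (Theorem 2).
- **Attraction to coupled saddles.** With one gradient direction per group, any nonzero cross-group block permits failure (Proposition 1). Failure persists with CoPEN's displacement directions, cached bases, and exact Gauss–Newton matrix (Theorem 3).

## 2 RELATED WORK

**Saddle avoidance.** Lee et al. (2019) prove almost-sure avoidance for smooth first-order iterations through the center-stable manifold theorem. Later work treats a modified line search, varying step sizes, and smooth nonlinear preconditioners (Muşat & Boumal, 2025; 2026; Bodard & Patrinos, 2025). These are sufficient conditions based on maps that are differentiable at the saddle. A degree-one homogeneous rule that is differentiable at zero is linear, so our nonlinear rules need another argument. We use two classical tools, quadratic cones and blow-up coordinates. Achour et al. (2025) apply the latter to gradient flow at degenerate saddles. Schaeffer & McCalla (2019) exhibit attraction to a strict saddle at a degenerate step size, whereas our examples persist for all small step sizes.

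**Subspace curvature methods.** Hessian-free optimization (Martens, 2010) and Krylov subspace descent (Vinyals & Povey, 2012) use Gauss–Newton curvature on gradient-generated subspaces. Dauphin et al. (2014) argue that methods ignoring negative curvature behave poorly near saddles. Zeng et al. (2026) obtain avoidance for a Krylov method that uses the true Hessian and detects nonpositive curvature. Our concern is convergence to a saddle with positive probability under a positive-definite model. The Jacobian of conjugate gradients was studied by Gratton et al. (2014), and we rederive the formula we need.

**Generalized monotonicity and stabilization.** Pseudomonotone maps were introduced by Karamardian (1976). Their differential characterization, which is the equivalence of (ii) and (iii) in Theorem 1, is known from demand theory and variational analysis (Kihlstrom et al., 1976; Crouzeix & Ferland, 1996). To our knowledge, the equivalence with saddle avoidance is new. Our negative results use diagonal stabilization (Ballantine, 1970) and the familiar fact that two-timescale descent–ascent can converge to saddles (Jin et al., 2020).

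## 3 PROBLEM DEFINITION

### 3.1 Saddles and attraction

A *strict saddle* of $L:\mathbb R^d\to\mathbb R$, $d\ge2$, is a stationary point whose Hessian has a negative eigenvalue. It is *coupled* if the diagonal Hessian block of every parameter group is positive definite. We consider
$$\theta_{t+1}=\theta_t-\eta F(\nabla L(\theta_t))\qquad\text{and its flow}\qquad\dot\theta=-F(\nabla L(\theta)),\tag{1}$$
where $F$ may also depend on $\theta$ through a curvature model.

A saddle $\theta_\dagger$ *attracts an open cone* if there are a nonempty open set $U$ and $r_0>0$ such that every trajectory started at $\theta_\dagger+r\theta$, with $\theta\in U$ and $0<r<r_0$, converges to $\theta_\dagger$. A uniform perturbation in a small ball then returns to the saddle with probability bounded away from zero as the ball shrinks.

Any Gauss–Newton matrix $G\succ0$ can occur together with any symmetric Hessian $H$. With $R=H-G$, the coercive least-squares loss
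$$L_{G,H}(\theta)=\tfrac12\|G^{1/2}\theta\|^2+\tfrac12\big(1+\tfrac12\theta^\top R\theta\big)^2\tag{2}$$
has gradient $H\theta+O(\|\theta\|^3)$ and Gauss–Newton matrix $G+R\theta\theta^\top R$.

### 3.2 Gradient-selected curvature

**Krylov subspaces.** For a symmetric positive-definite (SPD) model $A$, running $k$ conjugate-gradient iterations from zero gives
$$F_k(A,g)=Q(Q^\top AQ)^{-1}Q^\top g,\tag{3}$$
where $Q$ is an orthonormal basis of $\operatorname{span}\{g,Ag,\dots,A^{k-1}g\}$.

**Group-supported subspaces.** CoPEN has a mixing weight $\gamma\in(0,1]$, damping $\lambda>0$, and refresh interval $T\ge1$. At times $t=0,T,2T,\dots$, each group takes the span of its parts of the base update $b_t$, the gradient $g_t$, and the displacement $\theta_t-\theta_{t-T}$. The displacement is absent at $t=0$. Let $\Pi$ project onto the sum of these spans, and let $\mathcal G$ be the Gauss–Newton matrix at the refresh. For the next $T$ steps,
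$$\theta_{t+1}=\theta_t-\eta\,\varphi(\Pi\mathcal G\Pi)\,b_t,\qquad\varphi(s)=1-\gamma+\frac{\gamma\lambda}{\lambda+s}.\tag{4}$$
This is Eq. (16) of Anonymous (2027) with all parameters in scope.

As the base update we use the exact block-diagonal step from that paper's analysis, $b_t=D^{-1}g_t$, where $D$ is the block diagonal of the Hessian at the saddle. We let a one-dimensional group always keep its coordinate. This convention matters only if all of its candidate directions vanish exactly, and Appendix A.5 also treats the rule without it.

## 4 HOW SUBSPACE SELECTION AFFECTS SADDLE ESCAPE

### 4.1 When does a scale-invariant rule avoid saddles?

An *update map* is a function $F:\mathbb R^d\to\mathbb R^d$ that is $C^1$ away from zero, satisfies $F(rg)=rF(g)$ for $r\ge0$, and has $g^\top F(g)>0$ for $g\neq0$. It is *regular* if $DF(g)$ is invertible on a dense set. Regularity is automatic if $F$ is analytic away from zero (Appendix A.1). Define the *transverse margin*
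$$\sigma(F)=\min\{u^\top DF(g)u:\ \|g\|=\|u\|=1,\ u^\top F(g)=0\}.$$

**Theorem 1 (Pseudomonotonicity and saddle avoidance).** *Let $F$ be a regular update map.*

*(a) The following are equivalent:*

- *(i) For every nonsingular indefinite $H$, the flow for $L=\frac12\theta^\top H\theta$ converges to $0$ only from a null set.*
- *(ii) $\sigma(F)\ge0$.*
- *(iii) $F$ is pseudomonotone: $(g-h)^\top F(h)\ge0$ implies $(g-h)^\top F(g)\ge0$.*

*(b) If $\sigma(F)>0$, then for every $C^2$ objective, the initializations from which the flow converges to a strict saddle form a null set. The saddles may be degenerate and non-isolated.*

*(c) If $\sigma(F)<0$, there is a nonsingular indefinite $H$ such that any stationary point with Hessian $H$, of any smooth objective, attracts an open cone. This holds for the flow and for all sufficiently small step sizes.*

A fixed SPD preconditioner has positive margin. For a gradient-dependent preconditioner, positive definiteness controls $g^\top F(g)$, while avoidance depends on $DF$. The derivative includes the motion of the subspace. The proof is in Appendix A.2.

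### 4.2 When is a Krylov subspace safe?

One conjugate-gradient iteration follows the gradient direction, and $d$ iterations apply the SPD preconditioner $A^{-1}$. Both have positive margin. Intermediate iteration counts can behave differently.

**Theorem 2 (Threshold for truncated conjugate gradients).** *Consider $\theta_{t+1}=\theta_t-\eta F_k(A(\theta_t),\nabla L(\theta_t))$ with $A(\theta)$ SPD.*

*(a) Let $L$ be $C^2$ and coercive, and let $A$ be locally Lipschitz with $\operatorname{cond}A\le\kappa<2$ at every strict saddle. For every $k$, every sublevel set of $L$, and all sufficiently small $\eta$, the initializations in that set that converge to a strict saddle form a null set.*

*(b) Suppose $A_0\succ0$ has distinct eigenvalues $t_0,\dots,t_k$ with*
$$\prod_{j=1}^k(1-t_0/t_j)>1.\tag{5}$$
*Then there is a nonsingular indefinite $H$ with the following property. If $L$ and $A$ are smooth, with $\nabla L(0)=0$, $\nabla^2L(0)=H$, and $A(0)=A_0$, then $0$ attracts an open cone for all sufficiently small $\eta$.*

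For even $k$, condition (5) holds whenever $k$ distinct eigenvalues lie below half the largest one. The constant 2 is therefore sharp for every even $k$. For odd $k\ge3$, failure is possible at any condition number above 4: take $t_0=3$, $t_k>4$, and the other $t_j$ close to 1. Using Eq. (2) with $G=A_0-\lambda I\succ0$ makes $A(\theta)$ the exact damped Gauss–Newton matrix. The proof is in Appendix A.3.

### 4.3 Is weak cross-group coupling safe?

A group-supported subspace has no such safe range. We first consider one direction per group and a fixed model $G\succeq0$.

**Proposition 1 (Any cross-group block permits attraction).** *Let each group have dimension at least two. Let $F(g)=Q\varphi(Q^\top GQ)Q^\top g$, where the columns of $Q$ are the normalized nonzero group components of $g$. If $G$ has a nonzero cross-group block, then the conclusion of Theorem 1(c) holds.*

The update of each group lies along that group's gradient. When this gradient is small, the coefficient is dominated by the other groups and can be negative. The group then performs ascent, although the total loss decreases. The proof is in Appendix A.4.

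## 5 COUPLING-AWARE PRECONDITIONING AT COUPLED SADDLES

A coupled saddle is exposed to this sign reversal. Suppose two coordinates have Hessian $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$ and receive effective learning rates $-p/2$ and $p>0$. The preconditioned Hessian has trace $p/2$ and determinant $p^2(\rho^2-1)/2$. The flow is therefore stable exactly when $|\rho|>1$, which is the coupled-saddle condition.

CoPEN also stores displacements and reuses its basis, so it is not a function of the current gradient alone. The next result shows that these features do not restore avoidance.

**Theorem 3 (CoPEN can converge to a coupled saddle).** *Fix any $\gamma\in(0,1]$, $\lambda>0$, $T\ge1$, $\rho>1$, and $c\in(0,1)$. There is a coercive three-task least-squares objective in eight parameters with the following properties.*

1. *It is strongly convex in each group. The origin is a nondegenerate coupled saddle with exactly one negative eigenvalue, $1-\rho$.*
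2. *At the origin, the Hessian and the Gauss–Newton matrix have identity diagonal blocks. The cross-group part of the Gauss–Newton matrix has norm $c$.*
3. *For all sufficiently small $\eta$, the origin attracts an open cone under Eq. (4), started with an empty cache.*

Here $D=I$, so setting $\gamma=0$ gives gradient descent, which avoids the saddle almost surely (Lee et al., 2019). For $\gamma<1$, every CoPEN step uses an SPD preconditioner of condition number at most $1/(1-\gamma)$. Attraction therefore occurs with preconditioners arbitrarily close to the identity. In the construction, two slowly converging tasks determine the shared group's basis and reverse its learning rate. The third task contains the saddle. The proof is in Appendix A.5.

## 6 A WORKED EXAMPLE

Take $k=2$, $L=\frac12\theta^\top H\theta$, and
$$A=\operatorname{diag}(1,2,4),\qquad H=\begin{pmatrix}3&-2&0\\-2&4&0\\0&0&-4\end{pmatrix}.$$
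At $\theta=(1,1,0)$ the gradient is $g=(1,2,0)$, and $F_2(A,g)=\frac12(3I-A)g=\theta$. This ray therefore moves toward the saddle at rate 1. Along it, $D_gF_2=\operatorname{diag}(1,\frac12,-\frac12)$, and $(D_gF_2)H$ has eigenvalues $1$, $4$, and $2$. The negative-curvature coordinate decays at rate 2, faster than the ray itself, so nearby trajectories are drawn in. With $k=1$ or $k=3$, almost every trajectory escapes for small $\eta$.

## 7 CONCLUSION

When the gradient selects the subspace, positive definiteness of every step does not ensure saddle avoidance. For regular scale-invariant rules, the deciding property is pseudomonotonicity. Krylov subspaces retain avoidance up to a sharp conditioning threshold, while group-supported subspaces can lose it at any nonzero coupling.

The results concern deterministic updates. The positive parts of Theorem 1 are for the flow, and the case $\sigma(F)=0$ is settled only for quadratics. We do not determine the exact threshold for odd $k$. Theorem 3 uses the exact block-diagonal base step in place of SOAP, and it does not estimate how often attraction occurs in network training.

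## A PROOFS

### A.1 Regularity and two local lemmas

Auxiliary symbols are local to each proof. By homogeneity, an update map is Lipschitz and satisfies $g^\top F(g)\ge c_F\|g\|^2$ for some $c_F>0$. Any map with these two properties is onto, by Brouwer's theorem. The area formula then gives
$$\det DF\neq0\quad\text{on a set of positive measure.}\tag{6}$$
In particular, analytic update maps are regular.

We use the following theorem of Ballantine (1970): *if all leading principal minors of a real matrix $B$ are positive, then $B\Lambda$ has positive eigenvalues for some positive diagonal $\Lambda$.*

**Lemma A.1 (Attracting ray).** *Let $F(\theta,g)$ be positively homogeneous of degree one in $g$ and $C^1$ near $(0,g_0)$. Put $x=F(0,g_0)$ and $J=D_gF(0,g_0)$. Suppose $g_0^\top x>0$, $J$ is invertible, and $u^\top Ju<0$ for some $u\perp x$. Then there is a nonsingular indefinite $H$ such that, for every smooth $L$ with $\nabla L(0)=0$ and $\nabla^2L(0)=H$, the origin attracts an open cone under the flow and under all sufficiently small steps.*

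*Proof.* **Step 1: Choice of basis.** Euler's identity gives $Jg_0=x$. The form $(a,b)\mapsto a^\top Jb$ is nondegenerate on $x^\perp$. Indeed, $Jb\in\mathbb Rx$ forces $b\in\mathbb Rg_0$, and this line meets $x^\perp$ only at zero. The form is not skew, because $u^\top Ju<0$.

A nondegenerate non-skew form with matrix $B$, in dimension at least two, has a nondegenerate non-skew restriction to some hyperplane $n^\perp$. Nondegeneracy is the open dense condition $n^\top B^{-1}n\neq0$, and being non-skew is a nonempty open condition. By induction, each leading principal minor is a nonzero polynomial in the basis vectors. We can therefore choose a basis $U$ of $x^\perp$, with first vector near $u$, such that $B=U^\top JU$ has nonzero leading principal minors and $B_{11}<0$.

Change the signs of columns to make these minors positive, apply Ballantine's theorem, and rescale. This gives an invertible diagonal $\Lambda$ with $\Lambda_{11}<0$ such that every eigenvalue $\nu$ of $B\Lambda$ exceeds 1.

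**Step 2: Choice of Hessian.** Set
$$H=\frac{g_0g_0^\top}{g_0^\top x}+U\Lambda U^\top.$$
This matrix is congruent to $\operatorname{diag}(1/g_0^\top x,\Lambda)$, so it is nonsingular and indefinite. It satisfies $Hx=g_0$ and $U^\top JH=B\Lambda U^\top$.

**Step 3: Attraction.** Write $\theta=r(x+Uw)$. The function $\nabla L(\theta)/r$ extends smoothly to $r=0$. Hence $F(\theta,\nabla L(\theta)/r)=ax+Ub$, where $a$ and $b$ are $C^1$ in $(r,w)$ near $(0,0)$. At that point $a=1$, $b=0$, and $D_wb$ is similar to $B\Lambda$. For $r>0$, the flow and the step become
$$(\dot r,\dot w)=(-ra,\ aw-b),\qquad(r^+,w^+)=\Big(r(1-\eta a),\ \frac{w-\eta b}{1-\eta a}\Big).$$
Their Jacobians at $(0,0)$ are block triangular. The eigenvalues are $-1$ and $1-\nu$ for the flow, and $1-\eta$ and $(1-\eta\nu)/(1-\eta)$ for the step. Thus $(0,0)$ is asymptotically stable for the flow and for small $\eta$. The part of its basin with $r>0$ contains an open cone. □

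**Lemma A.2 (Cone estimate).** *Let $\theta_\dagger$ be a strict saddle of a $C^2$ function $L$, with Hessian $H$. Let $P_0$ project onto $\ker H$, and let $0<\omega<1$. There are $\varepsilon\in(0,1]$, $C>0$, and a closed ball around $\theta_\dagger$ with the following property. Put $q(v)=v^\top(H+\varepsilon P_0)v$. If $x,y$ lie in the ball and $q(x-y)<0$, then $u=\nabla L(x)-\nabla L(y)$ and $z=(H+\varepsilon P_0)(x-y)$ satisfy*
$$u\neq0,\qquad\|z-u\|\le\omega\|u\|,\qquad\|x-y\|\le C\|u\|.$$
*Moreover, a compact set $W$ with $q(x-y)\ge0$ on $W\times W$ is null.*

*Proof.* Let $v=x-y$, and let $H^+$ be the pseudoinverse. From $q(v)<0$ we get
$$\varepsilon\|P_0v\|^2<-v^\top Hv\le\|H^+\|\|Hv\|^2.$$
Hence $Hv\ne0$, $\|z-Hv\|\le(\varepsilon\|H^+\|)^{1/2}\|Hv\|$, and $\|v\|\le C_\varepsilon\|Hv\|$. Also $u=Hv+o(\|v\|)$ uniformly as the ball shrinks. Choose $\varepsilon$ first and then the ball.

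For the last claim, each line parallel to a fixed negative eigenvector of $H$ meets $W$ at most once. Fubini's theorem shows that $W$ is null. □

### A.2 Proof of Theorem 1

**Step 1: Negative margin.** If $\sigma(F)<0$, continuity and regularity give $g_0$ and $u\perp F(g_0)$ with $DF(g_0)$ invertible and $u^\top DF(g_0)u<0$. Lemma A.1 proves (c), and hence (i)⇒(ii).

**Step 2: Equivalence of (ii) and (iii).** Assume (ii). Put $u=g-h\ne0$ and $\psi(t)=u^\top F(h+tu)$. If the segment $[h,g]$ avoids zero, split $u$ into its components along and orthogonal to $F(h+tu)$. This gives $\psi'\ge-C|\psi|$, so $\psi(0)\ge0$ implies $\psi(1)\ge0$. If the segment contains zero, then $g$ is a nonnegative multiple of $u$, and again $\psi(1)\ge0$.

Conversely, apply (iii) with $u\perp F(h)$ and $g=h+tu$, and let $t\downarrow0$.

**Step 3: Quadratic avoidance.** Assume (iii). Let $W$ be the set of points whose forward trajectories stay in the closed unit ball. It is compact and forward invariant. A minimizer of $L$ on $W$ must be stationary, so $L\ge0$ on $W$.

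For $\varepsilon>0$, suppose that
$$\Phi(x,y)=L(x-y)+\varepsilon L(x)+\varepsilon L(y)$$
has a negative minimum on $W\times W$ at $(x,y)$. Since $\Phi\ge0$ when either argument is zero, both $g=Hx$ and $h=Hy$ are nonzero. Advancing $x$ alone or $y$ alone cannot decrease $\Phi$. Therefore
$$(g-h)^\top F(g)\le-\varepsilon g^\top F(g)<0,\qquad(g-h)^\top F(h)\ge\varepsilon h^\top F(h)>0,$$
which contradicts (iii). Letting $\varepsilon\downarrow0$ gives $L(x-y)\ge0$ on $W\times W$, so $W$ is null by Lemma A.2. Every convergent trajectory lies in an integer dilate of $W$. This proves (i).

**Step 4: General objectives.** Let $\sigma=\sigma(F)>0$ and $M=\sup\|DF\|$. At a strict saddle, apply Lemma A.2 with $M\omega<\min\{c_F,\sigma(1-\omega)\}$. Let $W$ be the compact set of points whose forward trajectories stay in the resulting ball.

Suppose $q(x-y)$ has a negative minimum on $W\times W$, and let $g,h$ be the gradients at the minimizing pair. Advancing each point separately gives
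$$z^\top F(g)\le0\le z^\top F(h).\tag{7}$$
If $[h,g]$ avoids zero, put $\psi(t)=z^\top F(h+tu)$. At every zero of $\psi$,
$$\psi'=z^\top DF\,u\ge\sigma\|z\|^2-M\|z\|\|z-u\|>0.$$
Thus $\psi(0)\ge0$ forces $\psi(1)>0$, contradicting Eq. (7).

Otherwise $g=au$ and $h=-(1-a)u$ for some $a\in[0,1]$. Since $M\omega<c_F$, we have $z^\top F(u)>0>z^\top F(-u)$. Eq. (7) then forces both $a=0$ and $a=1$. Hence there is no negative minimum, and $W$ is null.

The interiors of countably many such balls cover all strict saddles. A trajectory converging to a strict saddle lies in one of the corresponding sets $W$ at some integer time. The flow maps have locally Lipschitz inverses, so these initializations form a null set. This proves (b). □

### A.3 Proof of Theorem 2

We may assume $k\le d$. Restrict $A$ to have spectrum in $[a_-,a_+]\subset(0,\infty)$. Let $\Omega$ be the set of pairs $(A,g)$ for which $g,\dots,A^{k-1}g$ are independent. Its complement is a proper algebraic set, and $F_k$ is rational on $\Omega$. Eq. (3) gives $g^\top F_k\ge\|g\|^2/a_+$ and $\|F_k\|\le\|g\|/a_-$.

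**Step 1: Derivative in the gradient.** On $\Omega$, write $F_k=p(A)g$ with $\deg p<k$. The residual polynomial is
$$r(t)=1-tp(t)=\prod_{j=1}^k(1-t/\tau_j),$$
where the $\tau_j$ are the eigenvalues of $K=Q^\top AQ$. It satisfies
$$g^\top s(A)r(A)g=0\qquad\text{for every polynomial }s\text{ with }\deg s<k.\tag{8}$$
Differentiate in $g$ along $u$, and let $\dot p$ be the change in $p$. This gives $Q^\top A\dot p(A)g=2Q^\top r(A)u$. Since $\dot p(A)g$ lies in the range of $Q$,
$$D_gF_k=p(A)+2QK^{-1}Q^\top r(A)=A^{-1/2}\big[I+(2P-I)r(A)\big]A^{-1/2},\tag{9}$$
where $P=A^{1/2}QK^{-1}Q^\top A^{1/2}$ is an orthogonal projector. The reflection $2P-I$ has norm one, and $\|r(A)\|\le(\operatorname{cond}A-1)^k$. Thus $D_gF_k$ is bounded. If $\operatorname{cond}A\le\kappa'<2$, then
$$u^\top D_gF_k\,u\ge m\|u\|^2,\quad\|D_gF_k\|\le M,\qquad m=\frac{1-(\kappa'-1)^k}{a_+},\quad M=\frac2{a_-}.\tag{10}$$

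**Step 2: Dependence on the model.** Let $\|g\|=1$, and let $s_j(A)g$, $0\le j<k$, be the Lanczos vectors, with off-diagonal coefficients $\beta_j\le a_+$. Each $\beta_1\cdots\beta_j\,s_j$ is monic with roots in $[a_-,a_+]$. Also $\|r(A)g\|\le a_-^{-k}\beta_1\cdots\beta_k$.

Differentiate Eq. (8) in $A$ along a symmetric $E$, holding the polynomial $s_j$ fixed:
$$(s_j(A)g)^\top A\dot p(A)g=(Ds_j[E]g)^\top r(A)g+(s_j(A)g)^\top Dr[E]g.$$
Here $Ds_j[E]$ and $Dr[E]$ are derivatives of the matrix polynomials with their coefficients fixed. Both terms on the right are $O(\|E\|)$ uniformly, because the factor $\beta_1\cdots\beta_j$ cancels in the first. Thus $\dot p(A)g=O(\|E\|)$. The coefficients of $p$ are bounded, so homogeneity gives $\|D_AF_k\|\le C\|g\|$ on $\Omega$.

At a pair outside $\Omega$, some polynomial of degree less than $k$ solves $Ax=g$ exactly. Since conjugate gradients minimizes the $A$-norm error, comparison with this polynomial shows that $F_k$ is continuous there. A segment with an endpoint in $\Omega$ leaves $\Omega$ at only finitely many points. Integration and continuity therefore turn the derivative bounds, including Eq. (10), into the corresponding Lipschitz and monotonicity inequalities for all pairs.

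**Step 3: Avoidance.** Take a ball containing a neighborhood of the sublevel set. On it, choose $a_\pm$ and a bound $\beta$ on $\|\nabla^2L\|$. The field $f(\theta)=F_k(A(\theta),\nabla L(\theta))$ is Lipschitz there. For small $\eta$, the step preserves the sublevel set by the descent lemma and is bi-Lipschitz on it.

Fix $\kappa<\kappa'<2$ and a strict saddle in the sublevel set. Choose $\omega$ and then the ball in Lemma A.2 sufficiently small. For $x,y$ in this ball with $q(x-y)<0$ and gradients $g,h$,
$$w:=f(x)-f(y)=F_k(A(x),g)-F_k(A(x),h)+O(\|x-y\|\|h\|).$$
The last term is $o(\|u\|)$ as the ball shrinks. Hence $z^\top w\ge\frac m2\|u\|^2$ and $\|w\|\le2M\|u\|$, so
$$q(x-y-\eta w)\le q(x-y)-\eta\big(m-4\eta(\beta+1)M^2\big)\|u\|^2.$$
This is a strict decrease when $\eta<m/(4(\beta+1)M^2)$, a bound independent of the saddle.

Let $W$ be the compact invariant set of points in the sublevel set whose iterates stay in the ball. The strict decrease rules out a negative minimum of $q(x-y)$ on $W\times W$, so $W$ is null. The covering argument of Appendix A.2 proves (a).

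**Step 4: Attraction.** Let $g_0$ be a sum of eigenvectors of $A_0$ for $t_1,\dots,t_k$, and let $u$ be a unit eigenvector for $t_0$. Then $(A_0,g_0)\in\Omega$, the $\tau_j$ are $t_1,\dots,t_k$, and $r(A_0)Q=0$. Moreover $u\perp F_k(A_0,g_0)$. By Eqs. (5) and (9),
$$u^\top D_gF_k\,u=\frac{1-r(t_0)}{t_0}<0.$$
By Eq. (6), the rational function $\det D_gF_k(A_0,\cdot)$ is not identically zero. A small perturbation of $g_0$ and $u$ therefore satisfies all hypotheses of Lemma A.1. This proves (b). □

### A.4 Proof of Proposition 1

Choose a unit vector $n_l$ in each group so that $K=(n_l^\top Gn_j)_{l,j}$ is not diagonal. Since $\varphi$ is injective, $\varphi(K)_{ij}\ne0$ for some $i\ne j$. Replacing $n_i$ by $-n_i$ if necessary makes this entry negative.

Let $g_0=\sum_la_ln_l$, with $a_j=1$ and all other $a_l$ small and positive. Then $a'=\varphi(K)a$ has $a_i'<0$. For a generic such choice, no entry of $a'$ vanishes. In group-wise polar coordinates, $F$ is the map $(a,n)\mapsto(\varphi(K(n))a,n)$. It is therefore smooth near $g_0$, with invertible derivative. Also $g_0^\top F(g_0)=a^\top\varphi(K)a>0$.

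Take a unit vector $u$ in group $i$ orthogonal to $n_i$. Then $u\perp F(g_0)$. The $i$th component of $F$ is a scalar multiple of $g_i$, so $u^\top DF(g_0)u=a_i'/a_i<0$. Lemma A.1 applies. □

### A.5 Proof of Theorem 3

Put $p=\varphi(1)$ and $\vartheta=(T-1)/(2T)$. A superscript $T$ denotes a power.

**Step 1: The objective.** Define
$$B(s)=-\frac1{\vartheta+p/2}+\varepsilon s,\qquad\chi(s)=s(s-p)B(s)-\big(1+\vartheta B(s)\big)\big(s+p(\rho^2-1)\big).$$
At $\varepsilon=0$, $\chi$ is a nonzero multiple of $s^2-\frac p2s+\frac{p^2}2(\rho^2-1)$, whose roots have positive real parts. For small $\varepsilon>0$, two roots stay near these, and the sum of all three is $-B(0)/\varepsilon+p+\vartheta\to+\infty$. Fix $\varepsilon>0$ and $s_*>0$ such that every root of $\chi$ has real part greater than $s_*$.

Index three coordinates by $u,v,w$, and let
$$G_0=\begin{pmatrix}1&c&0\\c&1&0\\0&0&1\end{pmatrix},\qquad S_0=\varphi(G_0),\qquad\Psi=S_0^{-1}.$$
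Since $\varphi$ is positive and strictly decreasing, $0<\Psi_{uv}<\Psi_{uu}$. For $a<0$, put
$$t=(\Psi_{uu}-a)/\Psi_{uv}>1,\qquad\xi=(1,-t,t)^\top,$$
so that $(\Psi\xi)_u=a$.

There is a unique symmetric matrix $H(a,\mu)$ with unit diagonal and $H\xi=\mu\Psi\xi$. Indeed, the linear system for its off-diagonal entries has determinant $\pm2t^2$. At $\mu=0$ the solution is
$$H_{uv}=\frac1{2t},\qquad H_{uw}=-\frac1{2t},\qquad H_{vw}=1-\frac1{2t^2}.$$
This matrix is singular and has a positive-definite $2\times2$ principal block, so it is positive semidefinite of rank two. By continuity, for $(a,\mu)$ near $(-2/p,0)$ with $\mu>0$, the smallest eigenvalue of $S_0H$ is the simple eigenvalue $\mu$, with eigenvector $\xi$. For such parameters $H\succ0$ and $H_{uw}\ne0$.

Choose $0<\mu_1<\mu_2<s_*$ sufficiently small, and set
$$B_k=B(\mu_k),\qquad a_k=\frac{B_k}{1+\vartheta B_k},\qquad H_k=H(a_k,\mu_k)\qquad(k=1,2).$$
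The $a_k$ are distinct and close to $-2/p$. Let $\xi_k$ be the corresponding vectors, and put $h_k=(H_k\xi_k)_u=\mu_ka_k$. Then
$$h_1\mu_2-h_2\mu_1\ne0.\tag{11}$$

Write $\theta=(x_1,x_2,y)$, where $x_k=(u_k,v_k,w_k)$ and $y=(u_3,v_3)$. Using Eq. (2), define
$$L=L_{G_0,H_1}(x_1)+L_{G_0,H_2}(x_2)+L_{I,H_3}(y),\qquad H_3=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.$$
The shared group is $(u_1,u_2,u_3)$. Each of the five task-specific scalars is its own group. Every residual is affine in each group, and properties 1 and 2 follow from Eq. (2). In particular, $b_t=g_t$.

**Step 2: A smooth refresh map.** Suppose that after a refresh the shared subspace is the plane $u_3=Z_1u_1+Z_2u_2$. Then $S=\varphi(\Pi\mathcal G\Pi)$ is smooth in $(Z,\theta)$. Partition it by task. The matrix $\mathcal G$ is block diagonal in this partition. Hence $S_{21}$ and $S_{31}$ vanish when $Z_1=0$, and so they are smooth multiples of $Z_1$.

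Describe the state $(\theta,Z)$ by
$$u_1,\qquad\alpha=\frac{u_2}{u_1},\qquad\hat x_k=\frac{x_k}{u_k},\qquad\hat y=\frac y{u_2},\qquad\hat\zeta_k=\frac{Z_ku_k}{u_2}.$$
Let $\mathfrak p$ be the point with $\hat x_k=\xi_k$ and all other coordinates zero. We show that the map from one refresh to the next extends smoothly to a neighborhood of $\mathfrak p$.

Freeze the scaling $E=\operatorname{diag}(u_1I_3,u_2I_5)$ at the start of the period. Since $Z_1=\alpha\hat\zeta_1$ and $Z_2=\hat\zeta_2$, the matrix $E^{-1}SE$ is smooth in the new coordinates. Each task gradient is a polynomial in that task's parameters without constant term. Thus $E^{-1}\nabla L(E\hat\theta)$ is polynomial in $(u_1,\alpha,\hat\theta)$, and the $T$ scaled steps are smooth.

The next plane contains the shared gradient and displacement, which gives a $2\times2$ linear system for its scaled slopes. With $q_k=1-\eta\mu_k$, the determinant at $\mathfrak p$ is
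$$\det\begin{pmatrix}h_1q_1^T&h_2q_2^T\\q_1^T-1&q_2^T-1\end{pmatrix}=-\eta T(h_1\mu_2-h_2\mu_1)+O(\eta^2).$$
By Eq. (11), it is nonzero for small $\eta$. The refresh map is therefore smooth near $\mathfrak p$, and it fixes $\mathfrak p$.

The set $\hat y=\hat\zeta=0$ is invariant. On it, $x_k$ evolves by $I-\eta S_0H_k$ up to cubic terms. The Jacobian eigenvalues within this set are
$$q_1^T,\qquad(q_2/q_1)^T,\qquad\big((1-\eta\nu)/q_k\big)^T,$$
where $\nu>\mu_k$ ranges over the other eigenvalues of $S_0H_k$. All lie in $(0,1)$ for small $\eta$.

**Step 3: Stability in the saddle task.** At $\theta=0$ and $Z=0$, we have $S=S_*:=\operatorname{diag}(S_0,S_0,1,p)$. The plane with slopes $Z$ is obtained from $u_3=0$ by a rotation
$$R=I+\sum_kZ_k\big(e_{u_3}e_{u_k}^\top-e_{u_k}e_{u_3}^\top\big)+O(\|Z\|^2).$$
Since $\mathcal G(0)e_{u_3}=e_{u_3}$, the projected curvature in the rotated basis changes only by $O(\|Z\|^2)$. Hence $S=RS_*R^\top+O(\|Z\|^2)$ at $\theta=0$.

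It follows that the remaining diagonal block of the Jacobian at $\mathfrak p$ is $q_2^{-T}N$, where $N$ is the following linear map on $(u,v,\zeta_1,\zeta_2)$. Put $e=u+\rho v-\sum_kh_k\zeta_k$. First take $T$ steps of
$$\begin{aligned}u(j+1)&=u(j)-\eta e(j)-\eta\textstyle\sum_k\mu_k\zeta_k(j),\\v(j+1)&=v(j)-\eta p\big(\rho u(j)+v(j)\big),\\\zeta_k(j+1)&=q_k\zeta_k(j).\end{aligned}$$
Then replace $\zeta(T)$ by the solution $\zeta^+$ of the refresh equations
$$\sum_kh_k\zeta_k^+=u(T)+\rho v(T),\qquad\sum_k(1-q_k^{-T})\zeta_k^+=u(T)-u(0).$$

The range of $N$ lies in the hyperplane $e=0$, so it suffices to study $N$ there. Put $\Delta_k=\zeta_k^+-\zeta_k(T)$. Summing the recursion for $u$ turns the refresh equations into
$$\sum_kh_k\Delta_k=e(T),\qquad\sum_k(q_k^{-T}-1)\Delta_k=\eta\sum_{j<T}e(j).$$
For a unit initial vector with $e(0)=0$, we have $e(T)=O(\eta)$ and $e(j)=\frac jTe(T)+O(\eta^2)$. By Eq. (11), $\Delta=O(\eta)$, and therefore
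$$\sum_k(\mu_k-\vartheta h_k)\Delta_k=O(\eta^2).$$
Thus $N=I+\eta T\mathcal A+O(\eta^2)$ on the hyperplane, where $\mathcal A$ generates the system
$$\dot u=-\sum_k\mu_k\zeta_k,\qquad\dot v=-p(\rho u+v),\qquad\sum_k(\mu_k-\vartheta h_k)(\dot\zeta_k+\mu_k\zeta_k)=0,\qquad e=0.$$
Eq. (11) ensures that these equations determine $\dot\zeta$.

Take an eigenvector of $\mathcal A$ with eigenvalue $-s$. Put $z_k=(\mu_k-\vartheta h_k)\zeta_k$ and $z=z_1+z_2$. The definition of $a_k$ gives
$$h_k\zeta_k=B_kz_k,\qquad\mu_k\zeta_k=(1+\vartheta B_k)z_k.$$
The third equation of the system reads $\sum_k\mu_kz_k=sz$. Since $B$ is affine, it follows that $\sum_kB_kz_k=B(s)z$. The other three equations become
$$\begin{pmatrix}s&0&-1-\vartheta B(s)\\1&\rho&-B(s)\\-p\rho&s-p&0\end{pmatrix}\begin{pmatrix}u\\v\\z\end{pmatrix}=0.$$
The vector $(u,v,z)$ is nonzero, because $z=0$ and $\mu_1\ne\mu_2$ force $\zeta=0$. The determinant of the matrix is $\chi(s)$, so $\operatorname{Re}s>s_*>\mu_2$.

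The spectral radius of $N$ is therefore at most $1-\eta Ts_*+o(\eta)$, which is less than $q_2^T$ for small $\eta$. Together with Step 2, this shows that $\mathfrak p$ is asymptotically stable. Near $\mathfrak p$, nonzero values of $u_1$ and $\alpha$ stay nonzero, so the coordinates continue to describe the actual iteration. Convergence to $\mathfrak p$ gives $\theta_{nT}\to0$. Since $\|S\|\le1$, the intermediate iterates also tend to zero.

**Step 4: Starting with an empty cache.** First consider the linear model, in which the gradient is $H\theta$ with $H=\nabla^2L(0)$ and the curvature is $\mathcal G(0)$. Restrict it to the invariant subspace $y=0$.

The matrix $S_0H_k$ is self-adjoint in the $\Psi$-inner product. Let $\mathcal C_k$ be a narrow open circular cone around $\xi_k$ in this inner product. For small $\eta$, it is invariant under $I-\eta S_0H_k$. By Eq. (11), we can choose the cones and $c'>0$ so that on $\mathcal C_1\times\mathcal C_2$,
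$$\big|(H_1x_1)_u(S_0H_2x_2)_u-(H_2x_2)_u(S_0H_1x_1)_u\big|\ge c'\|x_1\|\|x_2\|.\tag{12}$$

Start at $\theta_0=(\xi_1,\alpha\xi_2,0)$. During the first period, the shared subspace is the line through the shared gradient $g_u(0)$. Write $\delta(j)=Sg(j)$, so that $\delta_u(0)=\ell g_u(0)$ for a scalar $\ell$. As $\alpha\downarrow0$, this line tends to the $u_1$-axis and $\ell\to1/a_1<0$. Fix $\alpha>0$ with $\ell<0$.

Let $n$ be a unit normal to $g_u(0)$ in the $(u_1,u_2)$-plane, and put $\omega=-n^\top(H\delta(0))_u$. We can arrange $\omega\neq0$ by an arbitrarily small change of $x_2$. Indeed, since $H_2$ is invertible, we may vary the $w_2$-entry of the gradient alone. This leaves $S$ and $\ell$ unchanged, and it changes $\omega$ at rate $-pn_2(H_2)_{uw}$. That rate is nonzero, because $h_1\ne0$ implies $n_2\ne0$.

The correction $\delta(j)-g(j)$ lies in the range of $\Pi$, so $n^\top\delta_u(j)=n^\top g_u(j)$ for $j<T$. Also $n^\top g_u(j)=j\eta\omega+O(\eta^2)$ for $j\le T$. In the basis $(g_u(0),n)$, the shared gradient and displacement at time $T$ are therefore
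$$\big(1+O(\eta),\ T\eta\omega+O(\eta^2)\big),\qquad\big(-T\eta\ell+O(\eta^2),\ -T^2\vartheta\eta^2\omega+O(\eta^3)\big).$$
Their determinant is $T^2\eta^2\omega(\ell-\vartheta)+O(\eta^3)$, which is nonzero for small $\eta$. Thus the refresh at time $T$ selects the plane $Z=0$. Each $x_k$ has moved by only $O(\eta)$ and still lies in $\mathcal C_k$.

During a period with $Z=0$, each $x_k$ evolves by $I-\eta S_0H_k$. By Eq. (12), the determinant at the next refresh has magnitude at least $(c'T\eta-O(\eta^2))\|x_1\|\|x_2\|>0$. By induction, $Z=0$ at all later refreshes. Hence $\hat x_k\to\xi_k$ and $u_2/u_1\to0$.

Now run the true iteration from $r\theta$, with $\theta$ near $\theta_0$. Over any fixed number of periods, the iterates divided by $r$, and the slopes $Z$, are continuous in $(r,\theta)$ at $(0,\theta_0)$. This holds because the shared spanning vectors have full rank at every refresh. Their limits are given by the linear model. At a sufficiently late fixed refresh, the state therefore lies in the basin of $\mathfrak p$ for all small $r>0$ and all $\theta$ near $\theta_0$. This proves property 3.

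**Step 5: The convention for scalar groups.** Where the shared spanning vectors have full rank, each entry of $\nabla L(\theta_t)$ is a rational function of $(\theta_0,\eta)$. It is not identically zero, since $\|S\|\le1$ gives $\theta_t\to\theta_0$ as $\eta\to0$. Hence, for all but countably many $\eta$ and almost every initialization in the cone, no gradient entry ever vanishes. These trajectories are unchanged if vanishing directions are discarded, and they converge to the saddle under that rule as well. □
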